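\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{{\rm H}}
\newcommand{\T}{{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tall}{\Theta_{\rm all}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\Off}{OffBdiag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{{\sc Remark}}[section]
\numberwithin{equation}{section}

\title{Sharp Limits of Joint Block Diagonalization via Eigenvectors of
Matrix Polynomials in a Gaussian Model with Equal Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

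\begin{document}
\maketitle

\begin{abstract}
One approach to the general joint block diagonalization (GJBD) problem of
$\{A_i\}_{i=0}^p$ takes the columns of the diagonalizer from the eigenvectors of
$P(\lambda)=\sum_i\lambda^iA_i$. We determine how accurate this approach can be
made in the complex Gaussian model in which it was tested, for a fixed number $t$
of blocks of equal size $m$ and an off-block noise level $\sigma\in(0,1]$.
The error is the largest angle, in the unmixed coordinates, between a column and
its block. Let $\theta_H$ be the acute angle with
$(t-1)\cot\theta_H-\tan\theta_H=\sigma^{-1}\sqrt{H/m}$.
If $p\to\infty$ and $\log p=o(m)$, the error of the best choice of eigenvectors
of $P(\lambda)$ is asymptotic in probability to $\theta_H$ with $H=\log p$.
If $p\to\infty$ and $p=o(m)$, the best error over all matrix polynomials whose
coefficients span the same space, of any degree and chosen with knowledge of the
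solution, is asymptotic to $\theta_H$ with $H=p\log(m/p)$.
Once $\sigma^2m/H\to\infty$, the best eigenvectors are, to first order, no more
accurate than random vectors. For two blocks we also give a lower bound on the
off-block diagonal residual of every eigenvector basis of $P(\lambda)$.

\vskip2mm
\noindent{\bf Key words.} joint block diagonalization, random matrix polynomial,
eigenvector selection, lower bound, noise threshold.

\vskip2mm
\noindent{\bf MSC.} 15A69, 60B20, 65F15.
\end{abstract}

\section{Introduction}\label{sec:intro}

Joint block diagonalization asks for one congruence that makes several matrices
block diagonal. It is the algebraic core of multidimensional independent component
analysis \cite{cardoso}, where the blocks are groups of dependent sources. In the
general problem (GJBD) the partition is unknown too, and as many blocks as possible
are wanted. Matrices estimated from data have this structure only approximately,
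so the value of a method depends on how much noise it tolerates.

We begin with the model and the measure of error. The model is that of
\cite[Section 5.1]{ccs} with equal blocks, up to a common scalar factor.

\begin{definition}\label{def:model}
Let $t\ge2$, $n=tm$, $p\ge1$ and $0<\sigma\le1$, and partition matrices of order
$n$ by $\tau_n=(m,\dots,m)$. The {\em Gaussian model} is the matrix set
\[
\mathcal A=\{A_i\}_{i=0}^p,\qquad A_i=V^{\HH}D_iV,
\]
where $V$ is nonsingular and all entries of $D_0,\dots,D_p$ are independent
centered circular complex Gaussians, of variance $1$ in the diagonal blocks and
$\sigma^2$ elsewhere.
\end{definition}

\begin{definition}\label{def:error}
For $0\ne y=[y_1^{\T},\dots,y_t^{\T}]^{\T}$ with $y_\ell\in\C^m$, let
\[
\rho_b(y)=\sum_{\ell\ne b}\|y_\ell\|_2^2\big/\|y_b\|_2^2 ,
\]
the squared tangent of the angle between $y$ and the $b$th block.
The {\em error} of a nonsingular $X=[X_1,\dots,X_t]$, $X_b\in\C^{n\times m}$, is
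\[
\theta(X)=\max\big\{\arctan\sqrt{\rho_b(Vx)}\ \big|\ 1\le b\le t,\
x\mbox{ is a column of }X_b\big\}.
\]
\end{definition}

The true diagonalizer $V^{-1}$ has error zero. At the other extreme, a uniformly
random $y$ makes an angle close to $\arctan\sqrt{t-1}$ with every block when $m$
is large.

Algebraic methods for the GJBD problem either solve a linear problem with $n^2$
unknowns \cite{maehara,cailiu,caipingli}, or use the much cheaper eigenproblem of
$P_{\mathcal A}(\lambda)=\sum_{i=0}^p\lambda^iA_i$ \cite{csx,ccs}.
Our starting point is the work of Cai, Cheng and Shi \cite{ccs} on the second
approach. They prove that any $n$ independent eigenvectors, with eigenvalues of
geometric multiplicity one, solve the exact problem after reordering. They allow
$P_{\mathcal A}$ to be replaced by $P_{\mathcal B}$, of any degree, whenever
$\subspan\mathcal B=\subspan\mathcal A$. For noisy data they bound the residual in
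terms of spectral gaps and condition numbers, and they observe that the choice of
$n$ eigenvectors among the $np$ available ones matters greatly
\cite[Theorem 3.3 and Example 4.1]{ccs}. The approach can therefore be improved in
two ways, and we ask how far each of them goes.

\medskip\noindent{\bf The selection problem.}\quad
Find $\Theta$, the minimum of $\theta(X)$ over all nonsingular $X$ whose columns
are eigenvectors of $P_{\mathcal A}(\lambda)$, in any order.

\medskip\noindent{\bf The design problem.}\quad
Find $\Tall$, the infimum of $\theta(X)$ over all matrix sets $\mathcal B$ with
$\subspan\mathcal B=\subspan\mathcal A$ and all nonsingular $X$ whose columns are
eigenvectors of $P_{\mathcal B}(\lambda)$ for eigenvalues of geometric
multiplicity one.

\medskip
Both optimizations may use the true solution and unlimited computation. A lower
bound thus applies to every rule for choosing eigenvectors, and in the design
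problem also to every way of ordering, scaling or combining the $A_i$.
Both answers are given by one formula. For $H>0$ define
$\theta_H\in(0,\arctan\sqrt{t-1})$ by
\begin{equation}\label{thetaH}
(t-1)\cot\theta_H-\tan\theta_H=\frac1\sigma\sqrt{\frac Hm}.
\end{equation}
Let $t$ be fixed, let $p\to\infty$, and let $\sigma\in(0,1]$ vary arbitrarily.
Theorems~\ref{thm1} and~\ref{thm2} show that, in probability,
\[
\frac{\Theta}{\theta_{\log p}}\to1\quad\mbox{if }\log p=o(m),
\qquad\qquad
\frac{\Tall}{\theta_{p\log(m/p)}}\to1\quad\mbox{if }p=o(m).
\]
If $\sigma^2m=o(H)$, then $\theta_H\sim(t-1)\sigma\sqrt{m/H}$, so the noise is
amplified by an unbounded factor. If $\sigma^2m/H\to\infty$, then $\theta_H$ tends
to the angle of a random vector. The lower bounds also have nonasymptotic forms
that cover bounded $p$. For two blocks, Theorem~\ref{thm3} gives a corresponding
lower bound on the residual in the selection problem.

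The closest negative result we know is that of Beltr\'an, Breiding and
Vannieuwenhoven \cite{bbv}, who show that computing a tensor rank decomposition
through a pencil is unstable on some inputs. On the positive side, He and Kressner
\cite{he} prove that one random linear combination approximately diagonalizes a
nearly commuting symmetric family. The sensitivity of joint block diagonalization
itself is analyzed in \cite{caili}, and the conditioning of the eigenvalues of
Gaussian matrix polynomials in \cite{ab}. For the standard eigenproblem of a
single matrix, Disertori and Fyodorov \cite{df} describe how eigenvectors spread
over two coupled Ginibre blocks, and Han \cite{han} proves localization for
non-Hermitian Gaussian block band matrices. That weak coupling mixes eigenvectors
is thus a known phenomenon. Our problems concern the exceptional eigenvectors: the
best fraction $1/p$ of them, and the best point of a $(p-1)$-dimensional variety
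of null vectors. We are not aware of earlier lower bounds for $\Theta$ or $\Tall$,
or of earlier matching upper bounds.

Section~\ref{sec:pre} collects the tools and explains where the two values of $H$
come from. Section~\ref{sec:main} proves the three theorems.
Section~\ref{sec:comp} shows, for two blocks and unitary mixing, that another
method tolerates noise at which all matrix polynomials fail.
Section~\ref{sec:con} lists what remains open.

\bigskip\noindent{\bf Notations.}\quad
The indices $b,\ell$ run over blocks and $k$ over rows. $\Off(A)$ is $A$ with its
diagonal blocks set to zero. Eigenvectors are regarded as points of $\CP^{n-1}$,
and $\Omega_b(r)=\{y\mid\rho_b(y)\le r\}$. We write
$dd^c=\frac{\imath}{2\pi}\partial\bar\partial$, so that the Fubini--Study form
$dd^c\log\|z\|_2^2$ gives every projective space volume one. The constants $c,C>0$
may change from line to line and never depend on $m,p,\sigma$ or $r$.

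\section{Preliminary and motivation}\label{sec:pre}

For $a\in\C^{p+1}$ put $D(a)=\sum_ia_iD_i$, and let
$a(\lambda)=[1,\lambda,\dots,\lambda^p]^{\T}$. Since $\sum_ia_iA_ix=0$ if and only
if $D(a)Vx=0$, we take $V=I$ in the proofs.

Let $s_{k\ell}=1$ if row $k$ lies in block $\ell$, and $s_{k\ell}=\sigma^2$
otherwise. To a vector $y$ we attach
\begin{equation}\label{notation}
u_\ell=\|y_\ell\|_2^2,\qquad Z_k=\sum_\ell s_{k\ell}u_\ell,\qquad
\pi_{k\ell}=\frac{s_{k\ell}u_\ell}{Z_k},\qquad \omega_k=dd^c\log Z_k .
\end{equation}
The entries of $D(a)y$ are independent with variances $\|a\|_2^2Z_k$. For
$u\in(0,\infty)^t$ and $0<r\le t-1$ define
\[
I(u)=\log\frac{\prod_kZ_k(u)/Z_k(\one)}{\prod_\ell u_\ell^m}
=m\sum_\ell\log\frac{1+\sigma^2\rho_\ell}{1+\sigma^2(t-1)},
\qquad L(r)=m\sigma^2\frac{(t-1-r)^2}{r}.
\]
The weighted arithmetic--geometric mean inequality and $\log x\le x-1$ give
\begin{equation}\label{Ibound}
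0\le I(u)\le m\sigma^2\Big(\sum_\ell u_\ell\sum_\ell u_\ell^{-1}-t^2\Big).
\end{equation}
The right side equals $L(r)$ when $u_b=1$ and $u_\ell=r/(t-1)$ for $\ell\ne b$.

Equation \eqref{thetaH} says that $r_H=\tan^2\theta_H$ solves $L(r_H)=H$. Let
$\kappa>1$. As $rL(r)$ is decreasing,
\begin{equation}\label{scale1}
L(r_H/\kappa)\ge\kappa H .
\end{equation}
If moreover $\kappa r_H<t-1$, then, with $C=C(t,\kappa)$,
\begin{equation}\label{scale2}
L(\kappa r_H)\le H/\kappa,\qquad H/t^2\le m\sigma^2/r_H\le CH,\qquad
m\sigma^2\le CH .
\end{equation}

We use four known facts.

\begin{description}
\item[F1. Expected zeros.]
Let $g_1,\dots,g_j$ be independent centered circular Gaussian holomorphic sections
of a line bundle on a compact K\"ahler manifold, each with nowhere vanishing
variance. The expected current of integration over their common zeros is
$\bigwedge_kdd^c\log\E|g_k|^2$. See \cite[Theorem 8.1]{ek}, \cite{mr} and
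\cite[Propositions 2.1 and 2.2]{sz}; the induction in the last reference does not
need the sections to have the same law.

\item[F2. The Kac--Rice formula] \cite[Theorems 6.2 and 6.4]{aw}.
Let $F$ be a Gaussian holomorphic map from an open subset of $\C^d$ to $\C^d$,
with every $F(z)$ nondegenerate and almost surely no degenerate zero. Then
\[
\E\sum_{F(z)=0}\chi(z)=\int\E\big[\delta(F(z))\,|\det F'(z)|^2\chi(z)\big]\,dz .
\]
Here $\E[\delta(\xi)Y]$ is the density of $\xi$ at $0$ times $\E[Y\mid\xi=0]$. The
weight $\chi$ may be the indicator of a Borel set of points $z$, or of an open
condition on $z$ and the coefficients of $F$.

\item[F3. Gebelein's inequality] \cite[Chapter 10]{janson}.
If $U,\widetilde U$ are jointly circular Gaussian vectors with identity covariance
matrices and a cross-covariance matrix of 2-norm at most $\gamma$, then
$|\Cov(h(U),h(\widetilde U))|\le\gamma\Var h(U)$ for all real $h\in L^2$.

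\item[F4. Lelong's inequality] \cite[Section 3.2]{gh}.
Let $\mathcal Z$ be a projective variety of pure dimension $d$, let $\omega$ be
the Fubini--Study form, and let $B$ be a ball of angular radius $\vartheta<\pi/2$
centered on $\mathcal Z$. Then $\int_{\mathcal Z\cap B}\omega^d\ge\sin^{2d}\vartheta$.
Indeed, in an affine chart $B=\{\|z\|_2<\tan\vartheta\}$. By Stokes' theorem the
integral is $\cos^{2d}\vartheta\int_{\mathcal Z\cap B}(dd^c\|z\|_2^2)^d$, and the
Euclidean form of the inequality bounds the last integral below by
$\tan^{2d}\vartheta$.
\end{description}

Apply F1 to the entries of $D(a(\lambda))y$ on $\CP^1\times\CP^{n-1}$. With
$\beta(\lambda)^2=\partial_\lambda\partial_{\bar\lambda}\log\|a(\lambda)\|_2^2$, it
gives
\begin{equation}\label{onepoint}
\E\,\#\{\mbox{eigenpairs in }B\times\Omega\}=\frac{n\,\nu(\Omega)}{\pi}\int_B\beta^2,
\qquad \nu=\frac1n\sum_{k_0=1}^n\ \bigwedge_{k\ne k_0}\omega_k .
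\end{equation}
Here $\nu$ is a probability measure and $\int_\C\beta^2=\pi p$. Thus $\Omega$
contains $np\,\nu(\Omega)$ eigenvectors on average.

The first lemma is a known genericity property, cf.\ \cite{fs}.

\begin{lemma}\label{lem:generic}
Almost surely $P_{\mathcal A}(\lambda)$ has $np$ simple finite eigenvalues, and any
$n$ of its $np$ eigenvectors are linearly independent.
\end{lemma}

\begin{proof}
These properties define a Zariski open set of coefficients, so one example
suffices. For $1\le j\le np$ let $x_j=[1,j^p,\dots,j^{(n-1)p}]^{\T}$. The vectors
$[x_j^{\T},jx_j^{\T},\dots,j^{p-1}x_j^{\T}]^{\T}$ form a Vandermonde matrix with
permuted rows. Hence some monic polynomial of degree $p$ has the eigenpairs
$(j,x_j)$. Any $n$ of the $x_j$ form a nonsingular Vandermonde matrix.
\end{proof}

The second lemma makes measures like $\nu$ explicit. A {\em configuration} of
$n-1$ indices assigns $m-1$ of them to each block, and the other $t-1$ bijectively
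to the edges of a spanning tree on $\{1,\dots,t\}$. Its {\em weight} is a product
with a factor $\pi_{k\ell}$ for each $k$ assigned to a block $\ell$, and a factor
$\pi_{k\ell}\pi_{k\ell'}$ for each $k$ assigned to an edge $\{\ell,\ell'\}$.

\begin{lemma}\label{lem:density}
Let $\omega_1,\dots,\omega_{n-1}$ be given by \eqref{notation} with arbitrary
numbers $s_{k\ell}>0$. Under the probability measure $\bigwedge_k\omega_k$, the
vector $(\log(u_\ell/u_b))_{\ell\ne b}$ has a Lebesgue density, equal to the sum of
the weights of all configurations.
\end{lemma}

\begin{proof}
Outside a null set all $y_\ell\ne0$, and there $\CP^{n-1}$ is a
$(\C^*)^{t-1}$-bundle over $(\CP^{m-1})^t$. With $\xi_\ell=\log u_\ell$, the chain
rule gives
\[
\omega_k=\sum_\ell\pi_{k\ell}\,dd^c\xi_\ell+\sum_{\ell<\ell'}\pi_{k\ell}\pi_{k\ell'}\,
\frac{\imath}{2\pi}\partial(\xi_\ell-\xi_{\ell'})\wedge\bar\partial(\xi_\ell-\xi_{\ell'}).
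\]
The form $dd^c\xi_\ell$ is the Fubini--Study form of the $\ell$th factor, so its
$m$th power vanishes. A product of edge forms vanishes if an edge is repeated or
the edges contain a cycle. As $n-1=t(m-1)+(t-1)$, only configurations survive in
the expansion of $\bigwedge_k\omega_k$. In each of them the base has volume one.
On a fiber, the form of the edge $\{\ell,\ell'\}$ is
$d(\xi_\ell-\xi_{\ell'})\wedge d\varphi/(2\pi)$, where $\varphi$ is the relative
phase of the two blocks. The differences along a spanning tree are related to
$(\xi_\ell-\xi_b)_{\ell\ne b}$ by a unimodular matrix, so integrating out the base
and the phases leaves Lebesgue measure.
\end{proof}

Here is a heuristic for \eqref{thetaH}. We shall see that an eigenvector falls in
$\Omega_b(r)$ with probability roughly $e^{-L(r)}$. Each block needs $m$ of the
$np$ eigenvectors, which suggests $L(r)=\log p$. In the design problem one good
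null vector per block suffices, because nearby null vectors supply the others.
The variety $\{(a,y)\mid D(a)y=0\}$ has degree $\binom{n+p-1}{p}$, which suggests
$L(r)=p\log(m/p)$. All these vectors depend on the same $p+1$ matrices, and most
of the work below goes into showing that the two counts are nevertheless correct.

\section{Main results}\label{sec:main}

The selection problem, the design problem and the residual are treated in
subsections~\ref{sub:sel}, \ref{sub:des} and~\ref{sub:res}, in this order.

\subsection{On the selection problem}\label{sub:sel}

We need a tail bound, stated generally enough for later use, and a lemma saying
that rare eigenvectors do occur when many are expected.

\begin{lemma}\label{lem:tail}
Let $0<\eta<1/2$ and $0<r\le(1-\eta)(t-1)$. Let $\mu$ be the wedge product of the
forms $\omega_k$ of $n-1-j$ distinct rows of the model and of $j$ further forms of
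type \eqref{notation} with arbitrary positive coefficients. Then, with
$c=c(t,\eta)$,
\[
\mu(\Omega_b(r))\le(2/\eta)^{t+j}\,e^{-\min\{(1-\eta)L(r),\,cm\}}.
\]
\end{lemma}

\begin{proof}
Multiply all $u_\ell$ with $\ell\ne b$ by $z\ge1$. This is a translation in the
coordinates of Lemma~\ref{lem:density}. It multiplies $\pi_{kb}$ by $1/g_k$ and
every other $\pi_{k\ell}$ by $z/g_k$, where
$g_k=\pi_{kb}+z(1-\pi_{kb})\in[1,z]$. The weight of a configuration has at least
$n-m$ factors $\pi_{k\ell}$ with $\ell\ne b$, and exactly $t-1$ indices $k$ occur
in it twice. So the density is multiplied by at least
$z^{n-m-(t-1)-j}/\prod_{k=1}^ng_k$, the product being over all rows of the model.
Since $\mu$ has mass one,
\begin{equation}\label{tilt}
\mu(\Omega_b(r))\le z^{t+j}\sup_{\Omega_b(r)}\ z^{-(n-m)}\prod_{k=1}^ng_k .
\end{equation}

Put $w=(t-1)/r\ge1/(1-\eta)$ and
\[
\alpha=\frac{\sigma^2}{w+(t-1)\sigma^2},\qquad
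\gamma=\frac{\sigma^2w}{1+(t-2)\sigma^2+\sigma^2w}.
\]
Then $\gamma\ge w\alpha$, because $(w-1)(1-\sigma^2)\ge0$. Let $y\in\Omega_b(r)$
with $u_b=1$. The rows in block $b$ have $1-\pi_{kb}\le(t-1)\alpha$. The other
$n-m$ rows have $\pi_{kb}=\sigma^2/Z_k$, and the mean of $Z_k$ over them is at most
$\sigma^2+(1+(t-2)\sigma^2)/w$. By convexity the mean of $\pi_{kb}$ over them is at
least $\gamma$. Using $1+x\le e^x$, we find that the supremum in \eqref{tilt} is at
most $e^{-\Lambda}$, where
\[
\Lambda=(n-m)(1-1/z)(\gamma-z\alpha).
\]

Let $\delta=\eta^2/(2t)$. If $\sigma^2w\le\delta$, take $z=\min\{w,2/\eta\}$. Then
$1-1/z\ge(1-\eta/2)(1-1/w)$. Also, since $w/(w-1)\le1/\eta$,
\[
\gamma-z\alpha\ge\sigma^2\big((1-t\delta)w-1\big)\ge(1-\eta/2)\sigma^2(w-1).
\]
As $L(r)=(n-m)\sigma^2(w-1)(1-1/w)$, we get $\Lambda\ge(1-\eta)L(r)$.
If $\sigma^2w>\delta$, take $z=(1-\eta)^{-1/2}$. Then $z\alpha\le\gamma/z$ and
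$\gamma\ge\delta/t$, so $\Lambda\ge cm$. In both cases $z\le2/\eta$.
\end{proof}

\begin{lemma}\label{lem:many}
There is an absolute constant $C$ such that, for $p\ge2$ and every Borel set
$\Omega$ with $\nu_0=\nu(\Omega)>0$,
\[
\Pr\big(P_{\mathcal A}(\lambda)\mbox{ has fewer than $n$ eigenvectors in }\Omega\big)
\le\frac{C\log p}{p\,\nu_0}.
\]
\end{lemma}

\begin{proof}
We may assume $p\nu_0\ge C\log p$ with $C$ large, so $p$ is large and
$\nu_0\ge1/p$. We count the eigenpairs in small discs along the unit circle and
bound the variance of the count.

{\em Step 1: the discs.}
Let $e_0(\lambda),e_1(\lambda)$ be the Gram--Schmidt orthonormalization of
$a(\lambda),a'(\lambda)$. The component of $a'$ orthogonal to $a$ has length
$\beta\|a\|_2$ and entries $(i-i_*)\lambda^{i-1}$, where $i_*$ is the mean of $i$
under the weights $|\lambda|^{2i}$. On the annulus $\big||\lambda|-1\big|\le3/p$
these weights lie between two positive constants. There $\|a\|_2^2$ and $\beta$ are
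of exact order $p$, and the entries of $e_0$ and $e_1$ have the form
$p^{-1/2}\lambda^i(\gamma_0+\gamma_1i/p)$ with bounded $\gamma_0,\gamma_1$.
Let $\Gamma$ be the $2\times2$ matrix of inner products between
$e_0(\lambda),e_1(\lambda)$ and $e_0(\mu),e_1(\mu)$, for $\lambda,\mu$ in the
annulus. Summation by parts gives $\|\Gamma\|_2\le C/(p|1-\lambda\bar\mu|)$.

Let $J=\lfloor p/C_0\rfloor$, and let $B_1,\dots,B_J$ be the discs of radius $1/p$
about the $J$th roots of unity. If the constant $C_0$ is large, they are disjoint
and
\begin{equation}\label{Gamma}
\|\Gamma\|_2\le\frac1{2d(j,j')}\qquad\mbox{for }\lambda\in B_j,\ \mu\in B_{j'},\ j\ne j',
\end{equation}
where $d(j,j')$ is the cyclic distance. Let $N_j$ be the number of eigenpairs in
$B_j\times\Omega$. By \eqref{onepoint}, $cn\nu_0\le\E N_j\le Cn\nu_0$.

{\em Step 2: two different discs.}
The matrices $G_0=D(e_0(\lambda))$ and $G_1=D(e_1(\lambda))$ are independent copies
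of $D_0$. Write $G=(G_0,G_1)$, and define $\widetilde G$ in the same way at $\mu$.
Normalize the first entry of $y$ to be one, and put
\[
\Delta_y(G)=\det\big[G_1y,\ G_0(:,2:n)\big].
\]
At a zero of $(\lambda,y)\mapsto D(a(\lambda))y=\|a\|_2G_0y$, the Jacobian is
$\|a\|_2^n\beta\Delta_y(G)$. Applying F2 to pairs of zeros, we obtain
\[
\E N_jN_{j'}=\int_{B_j\times B_{j'}}\beta(\lambda)^2\beta(\mu)^2\int_{\Omega\times\Omega}
\E\big[\delta(G_0y)\,\delta(\widetilde G_0\tilde y)\,
|\Delta_y(G)|^2|\Delta_{\tilde y}(\widetilde G)|^2\big].
\]
Since $\|2\Gamma\|_2\le1$, we can write $G=(U+U')/\sqrt2$ and
$\widetilde G=(\widetilde U+\widetilde U')/\sqrt2$ as follows. All four summands
have the law of $G$, the three objects $(U,\widetilde U)$, $U'$, $\widetilde U'$
are independent, and $U,\widetilde U$ have entrywise cross-correlation $2\Gamma$.
Define
\[
h(U)=\int_\Omega\E_{U'}\big[\delta(G_0y)|\Delta_y(G)|^2\big]\,dy .
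\]
By Fubini's theorem the inner integral in $\E N_jN_{j'}$ is
$\E[h(U)h(\widetilde U)]$. In the same way $\E N_j=\E h\int_{B_j}\beta^2$, so
$\E h=n\nu_0/\pi$.

Write $U=(U_0,U_1)$. We claim that
\begin{equation}\label{wegner}
\E_{U_1}h\le 2n/\pi\qquad\mbox{for every }U_0,
\end{equation}
an estimate of Wegner type \cite{wegner}. Let $M_k$ be the minor of $G_0$ without
row $k$ and column $1$. Expansion along the first column gives
$\E_{G_1}|\Delta_y|^2=\sum_kZ_k|M_k|^2$. Given $U_0$, the rows of $G_0$ are
independent, and $(G_0y)_k$ has density at most $2/(\pi Z_k)$. Therefore
\[
\E_{U_1}h\le\frac2\pi\sum_{k=1}^n\int_{\C^{n-1}}
\E_{U_0'}\Big[\prod_{k'\ne k}\delta\big((G_0y)_{k'}\big)\,|M_k|^2\Big]\,dy .
\]
By F2, each integral is the expected number of solutions of an almost surely
nonsingular linear system, which is one. This proves \eqref{wegner}.

For fixed $U_0$, the function $h$ is a nonnegative constant plus a positive
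semidefinite Hermitian form in $U_1$, because $\Delta_y$ is linear in $G_1$.
Diagonalizing the form shows that $\E_{U_1}h^2\le2(\E_{U_1}h)^2$. With
\eqref{wegner} this gives $\E h^2\le(4n/\pi)\E h\le n^2\nu_0$. Now F3 and
\eqref{Gamma} yield
\begin{equation}\label{cov}
|\Cov(N_j,N_{j'})|\le Cn^2\nu_0/d(j,j').
\end{equation}

{\em Step 3: one disc.}
Let $T_j\ge N_j$ be the number of all eigenvalues in $B_j$. We bound it through the
logarithm of the determinant, in the manner of \cite{sodin}. Put
$Y(\lambda)=\log|\det G_0|-\E\log|\det G_0|$. Jensen's formula on the circle of
radius $e/p$ about the center $\zeta$ of $B_j$ gives
\[
T_j\le Cn+\frac1{2\pi}\int_0^{2\pi}Y\big(\zeta+e^{1+\imath\varphi}/p\big)\,d\varphi-Y(\zeta).
\]
Given all rows but one, $\det G_0$ is a centered circular Gaussian. If the rows are
revealed one at a time, each of the $n$ martingale differences of $Y(\lambda)$ is
thus a conditional expectation of a copy of $\log|g|-\E\log|g|$, where $g$ is a
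standard complex Gaussian. Since $\E|g|^{\pm1}<\infty$, convexity gives
$\E e^{|Y(\lambda)|/n}\le C$ and then $\E e^{T_j/(2n)}\le C$. Hence
\begin{equation}\label{var}
\E N_j^2\le4n\log p\;\E N_j+\E[T_j^2;\,T_j>4n\log p]
\le Cn^2\nu_0\log p+Cn^2/p\le Cn^2\nu_0\log p .
\end{equation}

Finally, $N=\sum_jN_j$ has $\E N\ge cpn\nu_0\ge2n$, and
$\Var N\le Cpn^2\nu_0\log p$ by \eqref{cov} and \eqref{var}. Chebyshev's inequality
gives the lemma.
\end{proof}

\begin{theorem}\label{thm1}
Consider the Gaussian model with $t$ fixed.
\begin{itemize}
\item[(a)] For $0<\eta<1/2$ there are $c,C$, depending only on $t$ and $\eta$, such
that for all $m,p,\sigma$ and $0<r\le(1-\eta)(t-1)$,
\[
\Pr(\tan^2\Theta\le r)\le Cp\,e^{-\min\{(1-\eta)L(r),\,cm\}}.
\]
\item[(b)] If $p\to\infty$ and $\log p=o(m)$, and $\sigma\in(0,1]$ varies
arbitrarily, then $\Theta/\theta_{\log p}\to1$ in probability.
\end{itemize}
\end{theorem}

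\begin{proof}
If $\tan^2\Theta\le r$, then $\Omega_1(r)$ contains at least $m$ eigenvectors. By
\eqref{onepoint} and Markov's inequality this has probability at most
$tp\,\nu(\Omega_1(r))$. Lemma~\ref{lem:tail} with $j=0$ gives (a).

For (b), let $H=\log p$ and fix $\kappa\in(1,2)$. As $\theta_H$ stays away from
$\pi/2$, it suffices to show that $r_H/\kappa\le\tan^2\Theta\le\kappa r_H$ with
probability tending to one. Take $1-\eta=\kappa^{-1/2}$. By Lemma~\ref{lem:tail},
\eqref{scale1} and $H=o(m)$, we eventually have
\begin{equation}\label{few}
p\,\nu(\Omega_b(r_H/\kappa))\le Cp^{1-\sqrt\kappa}\to0,
\end{equation}
which proves the lower bound.

For the upper bound we claim that
\begin{equation}\label{enough}
\nu(\Omega_b(\kappa r_H))\ge cH^{-t^2}p^{-1/\sqrt\kappa}.
\end{equation}
Given this, Lemma~\ref{lem:many} shows that with probability tending to one each
$\Omega_b(\kappa r_H)$ contains $n$ eigenvectors. We can then take $m$ from each
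set without repetition, and they are independent by Lemma~\ref{lem:generic}.

If $\kappa r_H\ge t-1$, the set in \eqref{enough} contains every $y$ whose largest
$u_\ell$ is $u_b$, so its measure is at least $1/t$ by symmetry. Assume now that
$\kappa r_H<t-1$. Call a map $\phi$ from rows to blocks {\em balanced} if all its
fibers have size $m$, and put
\[
Q(u)=\sum_{\phi\ {\rm balanced}}\ \prod_{k=1}^n\pi_{k\phi(k)}=e^{-I(u)}Q(\one).
\]
Choose a balanced $\phi$ and a row $k_\ell\in\phi^{-1}(\ell)$ for every $\ell$.
Delete $k_b$, assign $k_\ell$ to the edge $\{b,\ell\}$ for $\ell\ne b$, and assign
the other rows by $\phi$. Distinct choices give distinct pairs of a deleted row and
a configuration. By Lemma~\ref{lem:density}, the density belonging to $\nu$ is
therefore at least
\begin{equation}\label{lowdens}
t^{-1}\big(m\min_k\pi_{kb}\big)^{t-1}e^{-I(u)}Q(\one).
\end{equation}

To bound $Q(\one)$, let each row $k$ independently choose block $\ell$ with
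probability $\pi_{k\ell}(\one)$. For each $\ell$, record how many rows of block
$\ell$ choose $\ell+1,\dots,\ell+t-1$ modulo $t$. These $t$ records are independent
and identically distributed, and the choices are balanced if the records coincide.
With probability at least $1/2$ the entries of a record sum to at most
$2tm\sigma^2$. So some record has probability at least
$\frac12(1+2tm\sigma^2)^{1-t}$, and $Q(\one)\ge cH^{-t^2}$ by \eqref{scale2}.

Integrate \eqref{lowdens} over the box
\[
u_b=1,\qquad \frac{\kappa r_H}{(1+\delta)(t-1)}\le u_\ell\le\frac{\kappa r_H}{t-1}
\quad(\ell\ne b),
\]
which lies in $\Omega_b(\kappa r_H)$ and has volume $\log^{t-1}(1+\delta)$ in
logarithmic coordinates. On this box, \eqref{Ibound} and \eqref{scale2} give
$I(u)\le(1+\delta)L(\kappa r_H)+\delta t^2m\sigma^2\le H/\sqrt\kappa$ for a small
$\delta=\delta(t,\kappa)$. They also give
$m\pi_{kb}\ge m\sigma^2/(\sigma^2+\kappa r_H)\ge1$ once $m$ and $H$ are large.
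This proves \eqref{enough}.
\end{proof}

\subsection{On the design problem}\label{sub:des}

Let
\[
\mathcal Z=\{(a,y)\in\CP^p\times\CP^{n-1}\mid D(a)y=0\},\qquad
R_b=\min_{(a,y)\in\mathcal Z}\rho_b(y).
\]
The first lemma reduces the design problem to the numbers $R_b$, and the second
bounds them from above.

\begin{lemma}\label{lem:reduce}
Almost surely $\tan^2\Tall\ge\max_bR_b$. If $p\ge2$, equality holds almost surely,
and polynomials of degree at most $n+p$ suffice for the infimum.
\end{lemma}

\begin{proof}
If $\lambda$ has geometric multiplicity one, then $P_{\mathcal B}(\lambda)$ is a
nonzero matrix of the form $D(a)$. This gives the inequality.

The set $\mathcal Z$ is the intersection of the Segre variety with $n$ hyperplanes
whose coefficients have a joint density. By Bertini's theorem
\cite[II.8.18 and III.7.9]{hartshorne}, it is almost surely smooth of dimension
$p-1$, and irreducible if $p\ge2$. The eigenpairs of $D_0+\lambda D_1$ give $n$
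points of $\mathcal Z$ with independent vectors $y$ and with $D(a)$ of rank $n-1$.
So for any proper subspace $\mathcal S\subset\C^n$, the points with
$y\in\mathcal S$ or with $D(a)$ of rank less than $n-1$ form a proper subvariety
of $\mathcal Z$, which is nowhere dense.

We can therefore choose points $(a^{(j)},y^{(j)})\in\mathcal Z$, $1\le j\le n$, one
after another, such that the $y^{(j)}$ are independent, all $D(a^{(j)})$ have rank
$n-1$, and $m$ of the points are arbitrarily close to a minimizer of each $\rho_b$.
Let $\hat a(\lambda)$ be the vector polynomial of degree at most $n+p$ that takes
the values $a^{(1)},\dots,a^{(n)}$ at $1,\dots,n$ and runs through the standard
basis of $\C^{p+1}$ at the next $p+1$ integers. The coefficients of
$D(\hat a(\lambda))$ span the same space as the $D_i$, and $(j,y^{(j)})$ are
eigenpairs with geometric multiplicity one.
\end{proof}

The next proof applies the second moment method to the integral of $\delta(D(a)y)$
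with no Jacobian factor. For the zeros of one real function, this quantity is the
Leray measure, whose variance is studied in \cite{orw}.

\begin{lemma}\label{lem:hit}
Let $p>2t$ and $0<r\le t-1$. Then
\[
\Pr(R_b\le r)\ge\frac{1-2t/p}{1+e^{L(r)}(4t^2\sigma^2/r)^{p-t}},
\qquad\mbox{and}\qquad \Pr(R_b\le t-1)\ge1-t/p .
\]
\end{lemma}

\begin{proof}
Fix $u_b=1$ and $u_\ell=r/(t-1)$ for $\ell\ne b$. Let $\mathcal K$ be the product
of the spheres $\|a\|_2=1$ and $\|y_\ell\|_2^2=u_\ell$, with its uniform
probability measure. On $\mathcal K$ we have $\rho_b=r$, and $Z_k$, $\pi_{k\ell}$
are constant. For $\varepsilon>0$ put
\[
S_\varepsilon=\int_{\mathcal K}\ \prod_{k=1}^n\Big(1+\frac1\varepsilon\Big)
\exp\Big(-\frac{|(D(a)y)_k|^2}{\varepsilon Z_k}\Big).
\]
Then $\E S_\varepsilon=1$. On the event $R_b>r$, the map $D(a)y$ has no zero on the
compact set $\mathcal K$, so $S_\varepsilon\to0$ as $\varepsilon\to0$. If
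$\E S_\varepsilon^2\le M$ for all $\varepsilon$, uniform integrability and the
Cauchy--Schwarz inequality therefore give $\Pr(R_b\le r)\ge1/M$.

For standard complex Gaussians $g,\tilde g$ with correlation $\gamma$,
\[
(1+1/\varepsilon)^2\,\E e^{-(|g|^2+|\tilde g|^2)/\varepsilon}
=\big(1-|\gamma|^2/(1+\varepsilon)^2\big)^{-1}\le(1-|\gamma|^2)^{-1}.
\]
Take independent points $(a,y),(\tilde a,\tilde y)$ of $\mathcal K$, and put
$s=|\tilde a^{\HH}a|^2$ and $x_\ell=|\tilde y_\ell^{\HH}y_\ell|^2/u_\ell^2$. These
variables are independent. We have $\Pr(1-s\le v)=v^p$ for $0\le v\le1$, and
$\E x_\ell^j=1/\binom{m+j-1}{j}$, so that
\begin{equation}\label{beta}
\E(1-vx_\ell)^{-m}=(1-v)^{-1}\qquad(0\le v<1).
\end{equation}
The correlation in row $k$ is
$\gamma_k=(\tilde a^{\HH}a)\sum_\ell\pi_{k\ell}\,\tilde y_\ell^{\HH}y_\ell/u_\ell$.
By convexity $1-|\gamma_k|^2\ge\sum_\ell\pi_{k\ell}v_\ell$, where
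$v_\ell=1-sx_\ell$. Hence
\[
\E S_\varepsilon^2\le\E\,K(s),\qquad
K(s)=\E\Big[\prod_{k=1}^n\Big(\sum_\ell\pi_{k\ell}v_\ell\Big)^{-1}\ \Big|\ s\Big].
\]

We bound $K(s)$ in two ways. First, with $uv$ the entrywise product,
\eqref{Ibound} gives
\[
\prod_k\sum_\ell\pi_{k\ell}v_\ell=e^{I(uv)-I(u)}\prod_\ell v_\ell^m
\ge e^{-L(r)}\prod_\ell v_\ell^m .
\]
By \eqref{beta},
\begin{equation}\label{near}
K(s)\le e^{L(r)}(1-s)^{-t}.
\end{equation}
For $r=t-1$ this gives $\E K(s)\le p/(p-t)$, which proves the second assertion.

Next let $\psi=2t^2\sigma^2/r$ and suppose that $1-s>2\psi$, so $\psi<1/2$. If row
$k$ lies in block $\ell$, then
$\pi_{k\ell'}\le\sigma^2u_{\ell'}/u_\ell\le\psi/(2t)$ for $\ell'\ne\ell$. Since
$v_\ell\le1$,
\[
\sum_{\ell'}\pi_{k\ell'}v_{\ell'}
\ge v_\ell\Big(1-\sum_{\ell'\ne\ell}\pi_{k\ell'}sx_{\ell'}\Big)
\ge v_\ell\exp\Big(-\frac{\psi s}{t}\sum_{\ell'}x_{\ell'}\Big),
\]
where we used $1-x\ge e^{-2x}$ on $[0,1/2]$. The product over all rows is thus at
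least
\[
\prod_\ell\big(v_\ell e^{-\psi sx_\ell}\big)^m\ge\prod_\ell\big(1-(1+\psi)sx_\ell\big)^m .
\]
As $1-(1+\psi)s\ge(1-s)^2$, \eqref{beta} gives
\begin{equation}\label{far}
K(s)\le(1-s)^{-2t}\qquad\mbox{if }1-s>2\psi .
\end{equation}
Using \eqref{far} where it applies and \eqref{near} elsewhere, we obtain
\[
\E K(s)\le\frac p{p-2t}+\frac p{p-t}\,e^{L(r)}(2\psi)^{p-t},
\]
which proves the first assertion.
\end{proof}

\begin{theorem}\label{thm2}
Consider the Gaussian model with $t$ fixed.
\begin{itemize}
\item[(a)] For $0<\eta<1/2$ there are $c,C$, depending only on $t$ and $\eta$, such
that the following holds for $1\le p\le m$, all $\sigma$ and
$0<r\le(1-\eta)(t-1)$. Except with probability at most
\[
(Cm/p)^p\,e^{-\min\{(1-\eta)L(r),\,cm\}},
\]
every null vector $x\ne0$ of every nonzero matrix in $\subspan\mathcal A$ satisfies
$\rho_b(Vx)>r$ for all $b$, and in particular $\tan^2\Tall>r$.
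\item[(b)] If $p\to\infty$ and $p=o(m)$, and $\sigma\in(0,1]$ varies arbitrarily,
then $\Tall/\theta_{p\log(m/p)}\to1$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We show that one good null vector forces $\mathcal Z$ to have substantial
volume in a region where its expected volume is small. Choose
$\kappa=\kappa(\eta)>1$ so close to one that $\kappa r\le(1-\eta/2)(t-1)$ and
$L(\kappa r)\ge(1-\eta/2)L(r)$ for all admissible $r$. Fix $b$, and put
\[
\|y\|_*^2=u_b+r^{-1}\sum_{\ell\ne b}u_\ell,\qquad
\omega_*=dd^c\log\|y\|_*^2,\qquad \omega_0=dd^c\log\|a\|_2^2,
\]
\[
\mathcal V=\int_{\mathcal Z\cap\{\rho_b\le\kappa r\}}(\omega_0+\omega_*)^{p-1}.
\]
Measure $y$ by $\|\cdot\|_*$. The Segre embedding $(a,y)\mapsto a\otimes y$ then
pulls the Fubini--Study form back to $\omega_0+\omega_*$. The angle between
$a\otimes y$ and $\tilde a\otimes\tilde y$ is at least that between $y$ and
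$\tilde y$, and the angle between $y$ and block $b$ is $\arctan\sqrt{\rho_b/r}$.
So the ball of radius $\vartheta=\arctan\sqrt\kappa-\pi/4$ about a point with
$\rho_b\le r$ meets $\mathcal Z$ only where $\rho_b\le\kappa r$. By F4,
\begin{equation}\label{lelong}
R_b\le r\quad\mbox{implies}\quad\mathcal V\ge(\sin\vartheta)^{2(p-1)}.
\end{equation}
On the other hand, F1 gives
\[
\E\mathcal V=\int_{\CP^p\times\Omega_b(\kappa r)}\
\bigwedge_{k=1}^n(\omega_0+\omega_k)\wedge(\omega_0+\omega_*)^{p-1}.
\]
In a nonzero term of the expansion, exactly $p$ of the $n+p-1$ factors contribute
$\omega_0$. Each such term is $\mu(\Omega_b(\kappa r))$ for a measure $\mu$ as in
Lemma~\ref{lem:tail} with $j\le p-1$. That lemma, with $\eta/2$ in place of $\eta$,
yields
\[
\E\mathcal V\le\binom{n+p-1}{p}(4/\eta)^{t+p}\,e^{-\min\{(1-\eta)L(r),\,cm\}}.
\]
The binomial coefficient is at most $(e(t+1)m/p)^p$. Now (a) follows from
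\eqref{lelong}, Markov's inequality, a union bound over $b$ and
Lemma~\ref{lem:reduce}.

(b) Let $H=p\log(m/p)$, so that $H\to\infty$, $H=o(m)$ and
$(Cm/p)^p=e^{(1+o(1))H}$. Fix any $\kappa\in(1,2)$. Part (a) with
$1-\eta=\kappa^{-1/2}$ and \eqref{scale1} show that $\tan^2\Tall>r_H/\kappa$ with
probability tending to one.

By Lemma~\ref{lem:reduce}, it remains to show that $\Pr(R_b\le\kappa r_H)\to1$ for
each $b$. If $\kappa r_H\ge t-1$, use the second assertion of Lemma~\ref{lem:hit}.
Otherwise use the first with $r=\kappa r_H$. By \eqref{scale2},
\[
e^{L(r)}\Big(\frac{4t^2\sigma^2}{r}\Big)^{p-t}
\le e^{H/\kappa}\Big(\frac{Cp}{m}\log\frac mp\Big)^{p-t}
=e^{-(1-1/\kappa-o(1))H}\to0. \qedhere
\]
\end{proof}

\subsection{On the residual}\label{sub:res}

A poor diagonalizer can still have a small residual, as Case 3 of
\cite[Example 4.1]{ccs} shows. The residual therefore needs its own lower bound.
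We use the cost function of that example,
\[
f(X)=\sum_{i=0}^p\|\Off(X^{\HH}A_iX)\|_F^2,
\]
and scale every column $x$ of $X$ so that $\|Vx\|_2=1$. For unitary $V$ this is the
normalization of \cite{ccs}.

\begin{theorem}\label{thm3}
Consider the Gaussian model with $t=2$, $p\to\infty$ and $\log p=o(m)$, and fix
$\varepsilon>0$. With probability tending to one, every nonsingular $X$ whose
columns are eigenvectors of $P_{\mathcal A}(\lambda)$, scaled as above, satisfies
\[
f(X)\ge(1-\varepsilon)\,\frac{(1+\sigma^2)\,n}{\log p+2\sigma^2n}\ f(V^{-1}).
\]
\end{theorem}

\begin{proof}
Let $H=\log p$ and fix $\kappa\in(1,2)$. For fixed unit vectors $y,\tilde y$, the
variance of $y^{\HH}D_0\tilde y$ is
\[
v(y,\tilde y)=\sigma^2+(1-\sigma^2)(u_1\tilde u_1+u_2\tilde u_2).
\]
By \eqref{few}, with probability tending to one all but $o(m)$ of the $np$
eigenvectors have $\rho_1,\rho_2>r$, where $r=r_H/\kappa$. Two such vectors satisfy
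\[
u_1\tilde u_1+u_2\tilde u_2\ge\frac{2r}{(1+r)^2}
\ge\frac{2r_H}{\kappa(1+r_H)^2}=\frac{\sigma^2n}{\kappa(H+2\sigma^2n)},
\]
and consequently
\begin{equation}\label{vlow}
v(y,\tilde y)\ge\frac{\sigma^2}{\kappa}\cdot\frac{(1+\sigma^2)n}{H+2\sigma^2n}.
\end{equation}

For $\lambda\ne\mu$, let $q_1,\dots,q_{p-3}$ be an orthonormal basis of the
orthogonal complement of $a(\lambda),a'(\lambda),a(\mu),a'(\mu)$, and put
\[
W(\lambda,y,\mu,\tilde y)=\frac1{v(y,\tilde y)}\sum_{j=1}^{p-3}|y^{\HH}D(q_j)\tilde y|^2
\le\frac1{v(y,\tilde y)}\sum_{i=0}^p|y^{\HH}D_i\tilde y|^2 .
\]
For fixed arguments, $W$ is a sum of $p-3$ independent standard exponential
variables. It is independent of the values and derivatives of $P_{\mathcal A}$ at
$\lambda$ and $\mu$. So in F2, applied to pairs of eigenpairs, the indicator of
$W<p/\kappa$ factors out. The expected number of ordered pairs with $W<p/\kappa$
is at most $(np)^2e^{-cp}=o(m^2)$, and with probability tending to one their number
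is $o(m^2)$.

These two events do not depend on $X$. On them, for every $X$, all but $o(m^2)$ of
the $2m^2$ ordered pairs of columns from different groups satisfy both
\eqref{vlow} and $W\ge p/\kappa$. Hence
\[
f(X)\ge(1-o(1))\,\frac{2m^2p\sigma^2}{\kappa^2}\cdot\frac{(1+\sigma^2)n}{H+2\sigma^2n}.
\]
By the law of large numbers, $f(V^{-1})/(2m^2p\sigma^2)\to1$ in probability. It
remains to take $\kappa$ close to one.
\end{proof}

Three remarks relate these theorems to \cite{ccs}.

\begin{remark}
For unitary $V$, the performance index of \cite[Section 5.1]{ccs}, a largest angle
between subspaces, is at least $\theta(X)$ for the best matching of the blocks. The
lower bounds of Theorems~\ref{thm1} and~\ref{thm2} then hold for that index too.
The upper bounds concern $\theta(X)$ only. They use the true blocks and are not
algorithms.
\end{remark}

\begin{remark}
If $\sigma^2n\le\log p$, the factor in Theorem~\ref{thm3} is at least
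$(1-\varepsilon)n/(3\log p)$, which tends to infinity. So no rule for selecting
eigenvectors of $P_{\mathcal A}(\lambda)$ turns the suboptimality statement of
\cite[Theorem 3.3]{ccs} into a dimension-free approximation guarantee for the cost
$f$, however small the positive noise level is.
\end{remark}

\begin{remark}
The theorems cover the first two stages of the method of \cite{ccs}, even if the
second stage is given the true partition. They do not cover the final refinement
stage, whose output no longer consists of eigenvectors. They agree qualitatively
with Experiment 2 of \cite{ccs}, in which the unrefined diagonalizer is the least
accurate one.
\end{remark}

\section{A comparison}\label{sec:comp}

The thresholds above belong to the eigenvector approach and not to the data. To see
this we analyze a simple version of the commutant method of Maehara and Murota
\cite{maehara}. The method is theirs, and the estimate is a routine one that we
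include only for contrast.

Let $t=2$ and let $V$ be unitary. Let $\widehat Y$ minimize
$q(Y)=\sum_i\|A_iY-YA_i\|_F^2$ over traceless Hermitian matrices with
$\|Y\|_F^2=n$. This is a symmetric eigenproblem of order $n^2-1$. Let $W$ be a
unitary matrix of eigenvectors of $\widehat Y$, ordered by decreasing eigenvalues.

\begin{proposition}\label{prop}
There is an absolute constant $C$ such that, if $p\ge C\log n$ and $n\to\infty$,
then with probability tending to one, and after exchanging the two halves of $W$ if
necessary,
\[
n^{-1}\|\Off(VW)\|_F^2\le128\sigma^2 .
\]
\end{proposition}

\begin{proof}
By unitary invariance take $V=I$. Let $Y_0=\diag(I_m,-I_m)$. With probability
tending to one, $q(Y_0)=4f(I)\le16m^2(p+1)\sigma^2$. Let $\mathcal Y$ be the space
of Hermitian matrices with two traceless diagonal blocks. For $Y\in\mathcal Y$ the
cross term has mean zero, so
\[
\E\|D_iY-YD_i\|_F^2=2m(1+\sigma^2)\|Y\|_F^2 .
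\]
The $i$th quadratic form has norm at most $4\|D_i\|_2^2$. Replace it by zero when
$\|D_i\|_2^2>C_1n$. By the Gaussian tail bound for $\|D_i\|_2$
\cite[Theorem 4.4.5]{vershynin}, its mean remains at least $m\|Y\|_F^2$ if $C_1$ is
large. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} now shows that
$q(Y)\ge\frac12m(p+1)\|Y\|_F^2$ on $\mathcal Y$, except with probability at most
$n^2e^{-cp}$.

Changing the sign of $\widehat Y$ if necessary, write
$\widehat Y=\alpha Y_0+Y_1$ with $0\le\alpha\le1$ and $Y_1\in\mathcal Y$. Since
$\sqrt q$ is a seminorm and $q(\widehat Y)\le q(Y_0)$, we have
$q(Y_1)\le4q(Y_0)$. Thus $\|Y_1\|_F^2\le64n\sigma^2$, and
$\|\widehat Y-Y_0\|_F^2\le2\|Y_1\|_F^2\le128n\sigma^2$. The matrix $WY_0W^{\HH}$ is
a nearest point to $\widehat Y$ in the unitary orbit of $Y_0$, so
\[
2\|\Off(W)\|_F=\|WY_0W^{\HH}-Y_0\|_F\le2\|\widehat Y-Y_0\|_F. \qedhere
\]
\end{proof}

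The left side in Proposition~\ref{prop} is the mean squared sine of the angles
between the columns and their blocks. For example, fix $\sigma=10^{-2}$, a
signal-to-noise ratio of $40$ dB, and let $n\to\infty$ with $C\log n\le p=o(n)$.
The mean squared sine for $W$ is then at most $0.013$ with probability tending to
one. By Theorem~\ref{thm2}(a), the squared sine tends to $1/2$, uniformly over all
null vectors of all nonzero matrices in $\subspan\mathcal A$.

\section{Conclusion}\label{sec:con}

For the complex Gaussian model with a fixed number of equal blocks and
$p\to\infty$, we have found to first order the smallest column error that
eigenvectors can achieve. It is $\theta_H$, with (a) $H=\log p$ for the polynomial
$\sum_i\lambda^iA_i$, when $\log p=o(m)$, and (b) $H=p\log(m/p)$ for the best
polynomial with the same span, when $p=o(m)$. In both cases the error ceases to be
small when $\sigma^2$ reaches the order $H/m$.

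Several questions remain. We have not determined the sharp constant for bounded
$p$, nor the optimal subspace angle, which also depends on the conditioning of the
chosen eigenvectors and may be larger than $\theta_H$. The proofs use independent
complex rows, so they do not apply to real or Hermitian data, or to polynomials
that also involve the matrices $A_i^{\HH}$. Finally, we do not know whether a
polynomial-time rule can attain the error in~(b).

\begin{thebibliography}{99}

\bibitem{ab}
Armentano, D., Beltr\'an, C.: The polynomial eigenvalue problem is well conditioned
for random inputs. SIAM J. Matrix Anal. Appl. \textbf{40}(1), 175--193 (2019)

\bibitem{aw}
Aza\"is, J.M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields.
Wiley (2009)

\bibitem{bbv}
Beltr\'an, C., Breiding, P., Vannieuwenhoven, N.: Pencil-based algorithms for
tensor rank decomposition are not stable. SIAM J. Matrix Anal. Appl.
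\textbf{40}(2), 739--773 (2019)

\bibitem{ccs}
Cai, Y., Cheng, G., Shi, D.: Solving general joint block diagonalization problem
via linearly independent eigenvectors of a matrix polynomial. arXiv:1704.05642
(2017)

\bibitem{caipingli}
Cai, Y., Li, P.: Identification of matrix joint block diagonalization.
arXiv:2011.01111 (2020)

\bibitem{caili}
Cai, Y., Li, R.C.: Perturbation analysis for matrix joint block diagonalization.
Linear Algebra Appl. \textbf{581}, 163--197 (2019)

\bibitem{cailiu}
Cai, Y., Liu, C.: An algebraic approach to nonorthogonal general joint block
diagonalization. SIAM J. Matrix Anal. Appl. \textbf{38}(1), 50--71 (2017)

\bibitem{csx}
Cai, Y., Shi, D., Xu, S.: A matrix polynomial spectral approach for general joint
block diagonalization. SIAM J. Matrix Anal. Appl. \textbf{36}(2), 839--863 (2015)

\bibitem{cardoso}
Cardoso, J.F.: Multidimensional independent component analysis. In: Proc. IEEE
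ICASSP, vol.~4, pp. 1941--1944 (1998)

\bibitem{df}
Disertori, M., Fyodorov, Y.V.: Gradual eigenvector ergodization in coupled Ginibre
matrices. arXiv:2604.23708 (2026)

\bibitem{ek}
Edelman, A., Kostlan, E.: How many zeros of a random polynomial are real? Bull.
Amer. Math. Soc. \textbf{32}(1), 1--37 (1995)

\bibitem{fs}
Fuchs, D., Schwarz, A.: Matrix Vieta theorem. Amer. Math. Soc. Transl. Ser.~2
\textbf{169}, 15--22 (1995)

\bibitem{gh}
Griffiths, P., Harris, J.: Principles of Algebraic Geometry. Wiley (1978)

\bibitem{han}
Han, Y.: Poisson and Ginibre statistics for non-Hermitian Gaussian block band
matrices. arXiv:2612.04018 (2026)

\bibitem{hartshorne}
Hartshorne, R.: Algebraic Geometry. Springer (1977)

\bibitem{he}
He, H., Kressner, D.: Randomized joint diagonalization of symmetric matrices. SIAM
J. Matrix Anal. Appl. \textbf{45}(1), 661--684 (2024)

\bibitem{janson}
Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)

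\bibitem{maehara}
Maehara, T., Murota, K.: Algorithm for error-controlled simultaneous
block-diagonalization of matrices. SIAM J. Matrix Anal. Appl. \textbf{32}(2),
605--620 (2011)

\bibitem{mr}
Malajovich, G., Rojas, J.M.: High probability analysis of the condition number of
sparse polynomial systems. Theoret. Comput. Sci. \textbf{315}, 525--555 (2004)

\bibitem{orw}
Oravecz, F., Rudnick, Z., Wigman, I.: The Leray measure of nodal sets for random
eigenfunctions on the torus. Ann. Inst. Fourier \textbf{58}(1), 299--335 (2008)

\bibitem{sz}
Shiffman, B., Zelditch, S.: Number variance of random zeros on complex manifolds.
Geom. Funct. Anal. \textbf{18}, 1422--1475 (2008)

\bibitem{sodin}
Sodin, M.: Zeros of Gaussian analytic functions. Math. Res. Lett. \textbf{7},
371--381 (2000)

\bibitem{tropp}
Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput.
Math. \textbf{12}, 389--434 (2012)

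\bibitem{vershynin}
Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

\bibitem{wegner}
Wegner, F.: Bounds on the density of states in disordered systems. Z. Phys. B
\textbf{44}, 9--15 (1981)

\end{thebibliography}
\end{document}
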